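# Bounding the Curvature of a Markov Chain Calibration Objective: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate-dependent Markov chains can be fitted to disease prevalence data by least squares. The main theoretical result of Eskandari et al. is that the objective has a Lipschitz continuous gradient when each transition function $g$ is positive, is twice differentiable, and satisfies $|g'|,|g''|\le g$. We give a half-page proof under the same hypotheses. For targets in $[0,1]$ and covariates $x^{(1)},\dots,x^{(T)}$, it yields a Lipschitz constant of at most $12T\sum_t\|x^{(t)}\|_2^2$, whatever the number $n$ of states. Eskandari et al. state two different constants. Our bound implies the one announced in their text. The one printed in their proposition is false in general: it holds when $T\le n^3/2$, but we give a counterexample for every $n\ge3$ and $T>24n^3$.

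## 1 Introduction

Markov chains are a common way to describe how a disease advances in an individual. Their parameters often have to be inferred from *prevalence* data, which record only the share of a population in certain states at certain times. Eskandari, Lamperski, Roberts, Krauland, Kumar, Nataraj, and Rikard [3] treat this task as a least squares problem for *covariate-dependent discrete-time Markov chains* (CD-DTMCs). They solve it with first order methods and apply it to county-level models of opioid use disorder.

The convergence guarantees invoked in [3] rest on its Proposition 4.3, which asserts that the gradient of the objective is Lipschitz continuous. The argument given there bounds the first and second partial derivatives of the transition probabilities in seven cases. It then differentiates a product of transition matrices twice and estimates the Hessian entry by entry.

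This note replaces those calculations with a single one-sided inequality for the logarithm of a transition probability. Subsection 1.1 describes the problem, and Subsection 1.2 states what we prove.

### 1.1 The model and the calibration problem

**Model.** We use the setting of [3]. The state space is $S=[n]:=\{1,\dots,n\}$, and $A\subseteq S\times S$ is the set of allowed transitions. Every state $i$ has a nonempty set of out-neighbors $N^+(i):=\{j:ij\in A\}$.

Each transition $ij$ in a subset $A_c\subseteq A$ carries coefficients $\beta_{ij}\in\mathbb R^{d_{ij}}$, covariates $x_{ij}\in\mathbb R^{d_{ij}}$, and a *transition function* $g_{ij}:\mathbb R\to\mathbb R_{>0}$. Every other transition carries a constant $\hat p_{ij}>0$. Stack the blocks into vectors $\beta,x\in\mathbb R^d$, and for $ij\in A$ put

$$
w_{ij}(x,\beta):=\begin{cases}g_{ij}(\beta_{ij}^\top x_{ij})& ij\in A_c,\\ \hat p_{ij}& ij\in A\setminus A_c,\end{cases}
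\qquad
p_{ij}(x,\beta):=\frac{w_{ij}(x,\beta)}{\sum_{r\in N^+(i)}w_{ir}(x,\beta)}.
$$

The data include covariates $x^{(1)},\dots,x^{(T)}\in\mathbb R^d$ and an initial distribution $\hat p^{(0)}$. The chain $X_0,X_1,\dots,X_T$ starts from $\hat p^{(0)}$, and at step $t$ it moves from $i$ to $j$ with probability $p_{ij}(x^{(t)},\beta)$. Write $p_i^{(t)}(\beta):=\mathbb P(X_t=i)$.

**Calibration.** A target proportion $\hat p_i^{(t)}\in[0,1]$ is given for each pair $(i,t)$ in a set $D\subseteq S\times[T]$. The objective is

$$
f(\beta):=\sum_{(i,t)\in D}\bigl(p_i^{(t)}(\beta)-\hat p_i^{(t)}\bigr)^2 .
$$

Let $D_t:=\{i:(i,t)\in D\}$, and let $\mathcal T:=\{t:D_t\ne\emptyset\}$ be the set of *target times*. For $L\ge0$, we call $\nabla f$ *$L$-Lipschitz* if $\|\nabla f(\beta)-\nabla f(\tilde\beta)\|_2\le L\|\beta-\tilde\beta\|_2$ for all $\beta,\tilde\beta\in\mathbb R^d$.

### 1.2 Summary of the approach and contributions

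**A short proof.** Under the assumption of [3] that each $g_{ij}$ is twice differentiable with $|g_{ij}'|,|g_{ij}''|\le g_{ij}$, we show that $\nabla f$ is $L$-Lipschitz for

$$
L:=12\sum_{t\in\mathcal T}B_t,\qquad\text{where}\quad B_t:=\sum_{\ell=1}^t\|x^{(\ell)}\|_2^2. \tag{1}
$$

The proof has no case analysis, no induction, and no matrix products. It uses no result of [3], and it never estimates the first derivative of a probability.

**The two constants in [3].** The paragraph introducing Proposition 4.3 of [3] and the proposition itself give, respectively,

$$
L_{\rm text}:=3n^2T^2\sum_{t\in[T]}\|x^{(t)}\|_1^2
\qquad\text{and}\qquad
L_{\rm prop}:=6n^3\sum_{t\in[T]}t^2\|x^{(t)}\|_1^2 .
$$

Under the same assumption, (1) gives the result with $L_{\rm text}$ for every instance.

We do not prove the result with $L_{\rm prop}$ for every instance, because **that statement is false** (Example 3.1). The cause is a misplaced time index. We prove the version in which $\|x^{(t)}\|_1$ is replaced by $\max_{\ell\le t}\|x^{(\ell)}\|_1$. We also prove the printed version when $|\mathcal T|\le n^3/2$, a condition met in all the experiments of [3].

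### 1.3 Related work

The closest work is [3], and we know of no other proof for this objective. Our ingredients come from two established lines of work.

**Likelihood ratios and policy gradients.** Differentiating the logarithm of a trajectory probability is the classical likelihood-ratio method [9]. See [4] for a recent treatment of parametric Markov chains. In reinforcement learning, the method is used to bound the Hessian of an expected reward [8, 10, 11] and of nonlinear functions of the reward distribution [7]. Restricting to a line in parameter space is also standard there [1]. Yuan, Gower, and Lazaric [11] save a factor of the effective horizon over earlier bounds, much as (1) saves a factor of $T$ over $L_{\rm text}$.

The arguments in [7, 8, 10, 11] control the size of both the first and the second derivative of the log-probabilities. We use only a lower bound on the second derivative, and obtain the other side by taking complements.

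**Log-convexity and independent copies.** Summing a log-convexity property over paths appears in Kingman's work on positive matrices [6]. The complement step relies on the total probability being constant, which is also the source of the classical identity $\mathbb E[((\ln\pi)')^2]=-\mathbb E[(\ln\pi)'']$ for Fisher information. Writing a squared distance between distributions in terms of independent copies is familiar from the maximum mean discrepancy [5]. The contribution here is to combine these devices for the calibration problem and to correct its constant.

### 1.4 Organization

Section 2 records the assumption on the transition functions. Section 3 states the result and compares it with [3], and Section 4 concludes. The complete proof of the main result is in Appendix A.

## 2 Transition functions and the standing assumption

The following is Assumption 2.2 of [3].

**Assumption 2.1.** *Every transition function $g_{ij}$, $ij\in A_c$, is twice differentiable and satisfies $|g_{ij}'|\le g_{ij}$ and $|g_{ij}''|\le g_{ij}$ on $\mathbb R$.*

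The examples considered in [3] are $e^z$, $1/(1+e^{-z})$, and $\ln(1+e^z)$. What matters for us is that inequalities of this form are preserved under addition. They therefore pass from the weights $w_{ij}$ to the denominator of $p_{ij}$.

## 3 Properties of the gradient

**Lipschitz continuity.** In outline, the argument is as follows. Along any line in parameter space, the second derivative of $\ln p_{ij}$ is bounded below. These bounds add along trajectories, so the expectation of any $[0,1]$-valued function $F$ of the trajectories has second derivative bounded below. Applying this to $1-F$ gives an upper bound. Finally, expanding the squares expresses $f$ through such expectations, for one copy or two independent copies of the chain.

**Proposition 3.1.** *In the setting of Subsection 1.1 and under Assumption 2.1, $\nabla f$ is $L$-Lipschitz with*

$$
L=12\sum_{t\in\mathcal T}\sum_{\ell=1}^t\|x^{(\ell)}\|_2^2 .
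$$

*Proof.* See Appendix A. □

**Comparison with the earlier constants.** The following consequences need only crude estimates of $L$.

**Corollary 3.1.** *Under the hypotheses of Proposition 3.1, each of the following is a Lipschitz constant for $\nabla f$:*

1. *$L_{\rm text}$;*
2. *$6n^3\sum_{t\in[T]}t^2\max_{\ell\le t}\|x^{(\ell)}\|_1^2$, which equals $L_{\rm prop}$ when $\|x^{(t)}\|_1$ is nondecreasing in $t$;*
3. *$L_{\rm prop}$, provided that $|\mathcal T|\le n^3/2$.*

*Proof.* If $n=1$, then $f$ is constant. Let $n\ge2$, so that $12\le3n^2\le6n^3$. Since $\|\cdot\|_2\le\|\cdot\|_1$, we have

$$
L\le12\,|\mathcal T|\sum_{t\in[T]}\|x^{(t)}\|_1^2 .
$$

This gives the third statement, and it gives the first because $|\mathcal T|\le T$. The second follows from $B_t\le t\max_{\ell\le t}\|x^{(\ell)}\|_1^2$. □

The case study of [3] has $n=7$ and $|\mathcal T|=12$, and its synthetic instances have $n\ge6$ and $T=20$. Both meet the condition in the third statement. The next example shows that this condition cannot be dropped and that its order $n^3$ is correct.

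**Example 3.1.** Let $n\ge3$, $A=\{12,13\}\cup\{jj:2\le j\le n\}$, and $A_c=\{12\}$. Take $d=1$ and $g_{12}=\exp$, set every fixed weight to $1$, and start the chain in state $1$. Assumption 2.1 holds. Let $x^{(1)}=1$ and $x^{(t)}=0$ for $t\ge2$.

The first step takes the chain to state $2$ with probability $\sigma(\beta):=e^\beta/(1+e^\beta)$ and to state $3$ otherwise. The chain then stays where it is. With $D=\{2,3\}\times[T]$ and all targets equal to $1/2$,

$$
f(\beta)=2T\bigl(\sigma(\beta)-\tfrac12\bigr)^2,\qquad f''(0)=4T\sigma'(0)^2=\frac T4 .
$$

Every Lipschitz constant for $\nabla f$ is therefore at least $T/4$. But $L_{\rm prop}=6n^3$, which is smaller than $T/4$ once $T>24n^3$.

Here $L=12T$, so the example also shows that the factor $12$ in Proposition 3.1 cannot be lowered below $1/4$.

**Remark 3.1.** The step that fails in [3] is inequality (8) of its Appendix D. It bounds the derivative of the transition matrix at time $\ell\le t$ using the covariates of time $t$ instead of those of time $\ell$. In Example 3.1, that inequality would force $p_2^{(t)}=\sigma$ to be constant for $t\ge2$.

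Vanishing covariates are not essential to the example. With $x^{(1)}=M$ and $x^{(t)}=1$ for $t\ge2$, we get $f''(0)=TM^2/4$ and $L_{\rm prop}\le6n^3(M^2+T^3)$. This is again a counterexample when $T>24n^3$ and $M$ is large.

## 4 Discussion

Under Assumption 2.1, the Lipschitz continuity of $\nabla f$ follows from two facts: log-probabilities have curvature bounded below, and probabilities sum to one. The resulting constant has no factor depending on the number of states. Two questions remain.

**The best numerical factor.** Proposition 3.1 and Example 3.1 place the optimal factor in (1) between $1/4$ and $12$. We have not determined it.

**Chains that forget their past.** Example 3.1 uses absorbing states to preserve the effect of the first step. It is natural to ask how far the early terms of $B_t$ can be discounted when the chain mixes rapidly.

## A Proofs for Section 3

Fix $\beta,v\in\mathbb R^d$ with $\|v\|_2=1$. We evaluate all weights and probabilities at $\beta+sv$, and primes denote derivatives in $s$.

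Let $\Omega_t$ be the set of *trajectories* $(i_0,\dots,i_t)$ with $\hat p^{(0)}_{i_0}>0$ and $i_{\ell-1}i_\ell\in A$ for all $\ell\in[t]$. This finite set does not depend on $s$. For every $s$, its elements have positive probabilities that sum to one.

**Lemma A.1.** *Let Assumption 2.1 hold, and fix $t\in[T]$, $k\in\{1,2\}$, and $F:\Omega_t^k\to[0,1]$. Let $h(s)$ be the expectation of $F$ over $k$ independent copies of the chain. Then $|h''|\le3kB_t$.*

*Proof.* Write a transition probability at step $\ell$ as $p=w/W$, where $w$ is its weight and $W$ is the sum of the weights leaving the same state. Put $a:=\|x^{(\ell)}\|_2$. Since $|v_{ij}^\top x_{ij}^{(\ell)}|\le a$ for all $ij\in A_c$, Assumption 2.1 shows that every weight at this step, fixed or not, satisfies $|w'|\le aw$ and $|w''|\le a^2w$. Summing gives $|W''|\le a^2W$. Hence

$$
(\ln p)''=\frac{w''}{w}-\Bigl(\frac{w'}{w}\Bigr)^2-\frac{W''}{W}+\Bigl(\frac{W'}{W}\Bigr)^2\ \ge\ -3\|x^{(\ell)}\|_2^2. \tag{2}
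$$

The probability $\pi_\omega$ of $\omega\in\Omega_t^k$ is a positive constant times a product of transition probabilities, $k$ for each step $\ell\in[t]$. Adding (2) over these factors,

$$
\frac{\pi_\omega''}{\pi_\omega}=(\ln\pi_\omega)''+\Bigl(\frac{\pi_\omega'}{\pi_\omega}\Bigr)^2\ \ge\ -3kB_t .
$$

Since $F\ge0$ and $h\le1$,

$$
h''=\sum_\omega F(\omega)\,\pi_\omega''\ \ge\ -3kB_t\,h\ \ge\ -3kB_t .
$$

The same inequality applies to $1-F$, whose expectation is $1-h$. This gives $h''\le3kB_t$. □

*Proof of Proposition 3.1.* Fix $t\in\mathcal T$. Put $y_i:=\hat p_i^{(t)}$ for $i\in D_t$ and $y_i:=0$ otherwise, so that every $y_i$ lies in $[0,1]$. For independent copies $X$ and $Y$ of the chain, expanding the squares gives

$$
\sum_{i\in D_t}\bigl(p_i^{(t)}-y_i\bigr)^2=\mathbb P(X_t=Y_t\in D_t)-2\,\mathbb E[y_{X_t}]+\sum_{i\in D_t}y_i^2 .
$$

Apply Lemma A.1 with $k=2$ to the probability and with $k=1$ to the expectation. The last term is constant, so the second derivative of the left side is at most $6B_t+2\cdot3B_t=12B_t$ in absolute value.

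The function $f$ is twice Fréchet differentiable, because it is built from constants and the maps $\beta\mapsto g_{ij}(\beta_{ij}^\top x_{ij}^{(\ell)})$ by sums, products, and quotients with positive denominators. Summing over $t\in\mathcal T$ and setting $s=0$ therefore yields

$$
|v^\top\nabla^2f(\beta)\,v|\le L\qquad\text{for all }\beta\text{ and all unit vectors }v .
$$

The Hessian of a twice Fréchet differentiable function is symmetric [2, (8.12.2)], so its operator norm is at most $L$ everywhere. By the mean value inequality [2, (8.5.4)], a differentiable map on $\mathbb R^d$ whose derivative has operator norm at most $L$ is $L$-Lipschitz. Hence $\nabla f$ is $L$-Lipschitz. □
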